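\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Hx}{{\mathcal{H}_\cX}}
\newcommand{\Hy}{{\mathcal{H}_\cY}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}
\newtheorem{thm}{Theorem}

\title{A short proof of the convergence rate of gradient-based kernel dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the convergence rate stated by Fukumizu and Leng (2011) for gradient-based kernel dimension reduction. The error is read directly from the normal equation of ridge regression. The resulting inequality holds for every sample, and serves for both the pointwise and the averaged estimator. The pointwise assertion of the original theorem follows at full strength. The averaged assertion turns out to be false as printed: under its first-moment condition the estimator can even diverge. We prove it with a moment of order between $3/2$ and $8/5$, which is the least possible order whenever the rate is $n^{-1/3}$. In the standing setting of the original paper, we also prove it with the printed first moment for kernels with bounded derivative.
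\end{abstract}

\section{Introduction}

Supervised dimension reduction looks for a few linear combinations $B^TX$ of a predictor $X\in\R^m$ that carry all its information about a response $Y$. If $Y$ depends on $X$ only through $B^TX$, the gradient of each regression function $E[v(Y)|X=x]$ lies in the column space of $B$. The {\em gradient-based kernel dimension reduction} (gKDR) of Fukumizu and Leng \cite{FL11} estimates these gradients by kernel ridge regression and collects them in an $m\times m$ matrix $\hM_n(x)$. It returns the leading eigenvectors of the average $\tilde M_n$ of this matrix over the sample. The main theorem of \cite{FL11}, Theorem~2 there, asserts a common rate of convergence for $\hM_n(x)$ and $\tilde M_n$. The method was developed further in \cite{FL14}; all our comments on the wording of the theorem refer to \cite{FL11}.

The usual way to such a rate is to insert the regularized population solution between the estimator and its target, and to bound an estimation error and an approximation error separately \cite{SZ07,CD07}. Later analyses of conditional mean embeddings \cite{TSS22,LMMG22} keep this splitting. They give refined rates, but under assumptions on the smoothness of the regression and on the spectrum of the kernel that are different from those of \cite{FL11}.

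Closest to the present work are the proof in Appendix~B of \cite{FL11} and the analysis of kernel Bayes' rule \cite{FSG13}, where the same exponents occur. In \cite{FL11} the estimation error is treated with the resolvent identity and Baker's factorization \cite{Baker73} of the empirical cross-covariance operator. The approximation error needs the factorization of the population operator and an eigenvalue calculation. A further estimate, based on a lemma of \cite{SZ07}, is used to pass from the gradients to the matrix.

We work with the normal equation alone. Its inner product with the solution bounds the size of the solution, and a rearrangement of it expresses the error. No population regularization, resolvent identity, factorization theorem or lemma from learning theory is needed, and probability enters only through Markov's inequality. The whole argument is Appendix~\ref{sec:proof}.

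One part of the original statement has to be changed. For $\tilde M_n$ it assumes only a first moment of certain vectors $h_X^a$, although the estimator is quadratic in them. We show by an example that this assertion is false, so we cannot prove it verbatim. We prove it under a corrected moment condition, and give a class of kernels for which the printed condition is enough.

\section{Convergence of gradient-based kernel dimension reduction}

We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Covariance operators and the estimator}
\label{sec:setting}

We recall the setting of \cite{FL11}. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random variable $(X,Y)$ on $\cX\times\cY$, where $\cX=\R^m$. Let $k_\cX$ and $k_\cY$ be bounded measurable positive definite kernels with separable reproducing kernel Hilbert spaces $\Hx$ and $\Hy$, and let $k_\cX$ be continuously differentiable. Put $\kappa=\sup_y k_\cY(y,y)^{1/2}$, so that $|v(y)|\le\kappa\|v\|$ for $v\in\Hy$.

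The uncentered covariance operators $C=C_{XX}:\Hx\to\Hx$ and $C_{XY}:\Hy\to\Hx$ are determined by
\[
 \la f,C\tilde f\ra=E[f(X)\tilde f(X)],\qquad \la f,C_{XY}v\ra=E[f(X)v(Y)],
\]
and $C_{YX}=C_{XY}^*$. Sample means in place of expectations give $\hC$ and $\hC_{XY}$. Each of these is an average of $n$ i.i.d.\ rank-one operators of bounded Hilbert--Schmidt norm, so its mean squared error in that norm is $O(1/n)$. Hence
\begin{equation}\label{eq:delta}
 \delta_n:=\max\bigl\{\|\hC-C\|,\ \|\hC_{XY}-C_{XY}\|\bigr\}=O_p(n^{-1/2}).
\end{equation}
For a regularization coefficient $\eps_n>0$, the operator
\[
 \hF=(\hC+\eps_nI)^{-1}\hC_{XY}
\]
sends $v\in\Hy$ to the kernel ridge regression of $v(Y)$ on $X$.

Suppose that $g_x^a=\partial k_\cX(\cdot,x)/\partial x^a$ belongs to the range of $C$ for $a=1,\dots,m$, and put
\[
 u_x^a=C_{YX}C^{-1}g_x^a,\qquad \hu_x^a=\hF^*g_x^a .
\]
Any preimage may be used for $C^{-1}g_x^a$, since $Cw=0$ implies $w(X)=0$ almost surely, and thus $C_{YX}w=0$. The target matrix of gKDR and its estimators are
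\[
 M_{ab}(x)=\la u_x^a,u_x^b\ra,\qquad
 \hM_{n,ab}(x)=\la\hu_x^a,\hu_x^b\ra,\qquad
 \tilde M_n=\frac1n\sum_{i=1}^n\hM_n(X_i).
\]

The theorem in \cite{FL11} also assumes that $\psi_y=E[k_\cY(y,Y)|X=\cdot]$ belongs to $\Hx$ for each $y$. In that case, with $Cw=g_x^a$,
\begin{equation}\label{eq:grad}
 u_x^a(y)=E[k_\cY(y,Y)w(X)]=E[\psi_y(X)w(X)]=\la\psi_y,g_x^a\ra ,
\end{equation}
which is the expression used there for the derivative $\partial\psi_y(x)/\partial x^a$. This assumption gives $M(x)$ its meaning, but we shall not need it for the rate.

\subsection{Theoretical analysis}

For $\beta\ge0$, define
\begin{equation}\label{eq:param}
 \eps_n=n^{-\max\{\frac13,\frac1{2\beta+2}\}},\qquad
 \rho=\min\Bigl\{\frac13,\frac{2\beta+1}{4\beta+4}\Bigr\},\qquad
 p=\frac2{1+\rho}.
\end{equation}
The coefficient $\eps_n$ and the exponent $\rho$ are those of \cite{FL11}. We have $\eps_n\ge n^{-1/2}$, $\frac14\le\rho\le\frac13$ and $\frac32\le p\le\frac85$.

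\begin{thm}\label{thm:main}
Let $\beta\ge0$, and suppose that $g_x^a=C^{\beta+1}h_x^a$ with $h_x^a\in\Hx$ for all $x$ and $a$. Take $\eps_n$, $\rho$ and $p$ as in \eq{eq:param}.
\begin{enumerate}
\item[(i)] For every $x\in\cX$, $\ \hM_n(x)-M(x)=O_p(n^{-\rho})$.
\item[(ii)] If $E\|M(X)\|_F^2<\infty$ and $E\|h_X^a\|^p<\infty$ for all $a$, then $\tilde M_n-E[M(X)]=O_p(n^{-\rho})$.
\end{enumerate}
\end{thm}

Appendix~\ref{sec:proof} contains the proof. Part (i) is the first assertion of \cite[Theorem~2]{FL11}, without the assumption on $\psi_y$. Part (ii) is the second assertion, with $E\|h_X^a\|^p$ in place of $E\|h_X^a\|$.

\subsection{Discussion of the moment condition}

In \cite{FL11} the second assertion is deduced by substituting the sample mean of the $h_{X_i}^a$ into the pointwise estimate. This controls the average of the vectors $\hu_{X_i}^a$, but not the average of their inner products. The next result shows that no other argument can close the gap. Its example also meets the condition under which the algorithm is derived in \cite[Sec.~2.3.1]{FL11}:
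\begin{itemize}
\item[(S)] $C$ is injective, and $E[v(Y)|X=\cdot]\in\Hx$ for all $v\in\Hy$.
\end{itemize}

\begin{thm}\label{thm:counter}
Let $\theta>0$ and $1\le q<2/(1+\theta)$. There are a distribution with positive density on $\R^2\times\{0,1\}$ and bounded kernels, with $k_\cX$ smooth, that have the following properties. Condition {\rm(S)} holds, $M(x)$ is bounded, and for every $\beta\ge0$ we have $g_x^a=C^{\beta+1}h_x^a$ with $E\|h_X^a\|^q<\infty$. Nevertheless, for any positive sequence $\eps_n\to0$,
\[
 \frac{\|\tilde M_n-E[M(X)]\|_F}{\eps_n^2\,n^{\theta}}\to\infty\qquad\text{in probability.}
\]
\end{thm}

The example is constructed in Appendix~\ref{sec:counter}. Take $q=1$, $\theta=3/4$, and $\eps_n$ as in \eq{eq:param}. All the hypotheses of \cite[Theorem~2]{FL11} hold, while $\eps_n^2n^{3/4}\ge n^{-1/4}\ge n^{-\rho}$. The printed rate for $\tilde M_n$ therefore fails for every $\beta\ge0$. For $\beta\ge1/2$ we have $\eps_n^2n^{3/4}=n^{1/12}$, so $\tilde M_n$ diverges. For the same $\beta$, the choice $\theta=1/3$ gives $\eps_n^2n^\theta=n^{-\rho}$ and allows any $q<3/2$. Thus the order $p=3/2$ in Theorem~\ref{thm:main} cannot be lowered.

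The example relies on $\|g_x^a\|$ being unbounded. If this is excluded, the printed moment condition suffices under (S). In particular it suffices for translation-invariant kernels, for which $\|g_x^a\|$ does not depend on $x$.

\begin{thm}\label{thm:first}
If {\rm(S)} holds and $K=\sup_{x,a}\|g_x^a\|<\infty$, then Theorem~\ref{thm:main}(ii) remains true with $p$ replaced by $1$.
\end{thm}

This is proved in Appendix~\ref{sec:first}. Theorems~\ref{thm:counter} and~\ref{thm:first} play no part in the proof of Theorem~\ref{thm:main}.

\section{Concluding remarks}

We have obtained the convergence rate of gKDR from one deterministic inequality for ridge regression. Since it bounds an operator norm, it applies to all points $x$ at once, including the sample points on which the estimator itself depends. The moment condition for the averaged matrix has been corrected, and its order is optimal for $\beta\ge1/2$. For $\beta<1/2$ we have shown that order $1$ is insufficient and that order $2/(1+\rho)$ is sufficient, but we have not determined the least sufficient order.

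\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Put
\[
 \Delta_n=\bigl\|C^\beta(C\hF-C_{XY})\bigr\|,\qquad H(x)=\max_a\|h_x^a\|.
\]
Since $\hu_x^a-u_x^a=(\hF^*C-C_{YX})C^\beta h_x^a$, and an operator has the same norm as its adjoint,
\begin{equation}\label{eq:u}
 \|\hu_x^a-u_x^a\|\le\Delta_nH(x).
\end{equation}
Expanding $\la\hu_x^a,\hu_x^b\ra$ and using $\|u_x^a\|^2=M_{aa}(x)\le\|M(x)\|_F$, we obtain for all $x$
\begin{equation}\label{eq:M}
 |\hM_{n,ab}(x)-M_{ab}(x)|\le2\Delta_nH(x)\|M(x)\|_F^{1/2}+\Delta_n^2H(x)^2 .
\end{equation}
It remains to bound $\Delta_n$, which the following inequality does.\footnote{The individual devices in its proof are standard. \eq{eq:energy} is a form of the usual a priori bound for regularized risk minimizers \cite[Chap.~5]{SC08}. Comparisons of $C+\eps I$ with $\hC+\eps I$ are common in the analysis of ridge regression \cite{CD07}, and the residual of the normal equation is used for kernel conjugate gradients in \cite{BK16}. No result of these works is assumed here.}

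\begin{thm}\label{thm:ridge}
Let $0\le\beta\le1/2$. For every sample and every $\eps_n>0$,
\[
 \Delta_n\le\|C^\beta\|\,\delta_n\bigl(1+\kappa\eps_n^{-1/2}\bigr)+\kappa\,\eps_n^\beta(\eps_n+\delta_n)^{1/2}.
\]
\end{thm}

\begin{proof}
We drop the subscript $n$. Let $v\in\Hy$ be a unit vector. Then $f=\hF v$ solves the normal equation $\hC f+\eps f=\hC_{XY}v$. Its inner product with $f$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:energy}
 Q:=\frac1n\sum_{i=1}^nf(X_i)^2+\eps\|f\|^2=\frac1n\sum_{i=1}^nf(X_i)v(Y_i)\le\kappa\sqrt Q .
\end{equation}
Hence $Q\le\kappa^2$ and $\|f\|\le\kappa\eps^{-1/2}$. The normal equation can also be written as
\[
 Cf-C_{XY}v=(C-\hC)f+(\hC_{XY}-C_{XY})v-\eps f .
\]
Apply $C^\beta$ to both sides. The first two terms on the right contribute at most $\|C^\beta\|\,\delta(\kappa\eps^{-1/2}+1)$ in norm. For the third, the inequality $\eps^{1-2\beta}t^{2\beta}\le t+\eps$ $(t\ge0)$ on the spectrum of $C$ yields
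\[
 \|\eps C^\beta f\|^2\le\eps^{2\beta+1}\la f,(C+\eps I)f\ra
 \le\eps^{2\beta+1}\bigl(Q+\delta\|f\|^2\bigr)\le\kappa^2\eps^{2\beta}(\eps+\delta).
\]
Taking the supremum over $v$ proves the claim.
\end{proof}

For $\beta\le1/2$, \eq{eq:param} gives $(n\eps_n)^{-1/2}=\eps_n^{\beta+1/2}=n^{-\rho}$, and \eq{eq:delta} gives $\delta_n=O_p(n^{-1/2})=O_p(\eps_n)$. Therefore
\begin{equation}\label{eq:rate}
 \Delta_n=O_p(n^{-\rho}).
\end{equation}
For $\beta>1/2$, both $\eps_n$ and $\rho$ are the same as for $\beta=1/2$, and $\Delta_n$ is at most $\|C^{\beta-1/2}\|$ times its value there. Thus \eq{eq:rate} holds for all $\beta\ge0$, and (i) follows from \eq{eq:M}.

For (ii), we average \eq{eq:M} over $x=X_1,\dots,X_n$. As $p\ge4/3$, H\"older's inequality with exponents $4/3$ and $4$ shows that $H(X)\|M(X)\|_F^{1/2}$ is integrable, so its sample mean is $O_p(1)$. As $p\le2$,
\[
 \frac1n\sum_{i=1}^nH(X_i)^2\le\frac1n\Bigl(\sum_{i=1}^nH(X_i)^p\Bigr)^{2/p}=O_p(n^{2/p-1})=O_p(n^\rho).
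\]
With \eq{eq:rate}, this gives $\tilde M_n-\frac1n\sum_iM(X_i)=O_p(n^{-\rho})$. Finally, $\frac1n\sum_iM(X_i)-E[M(X)]=O_p(n^{-1/2})$, because $M(X)$ has a finite second moment. \qed

\section{Proof of Theorem \ref{thm:counter}}
\label{sec:counter}

Fix $\alpha$ with $q<\alpha<2/(1+\theta)$. Let $X=(S,T)$, where $S$ and $T$ are independent with density $\frac\alpha2(1+|s|)^{-1-\alpha}$, and let $P(Y=1|X)=(2+\sin T)/4$. For $x=(s,t)$, put
\[
 \varphi(s)=2+\sin(s^2),\qquad\Phi(x)=(1,\varphi(s),\sin t)^T,\qquad k_\cX(x,\tilde x)=\Phi(x)^T\Phi(\tilde x).
\]
Let $k_\cY(y,\tilde y)$ be $1$ if $y=\tilde y$ and $0$ otherwise.

We first check the hypotheses. The components of $\Phi$ are linearly independent, so they form an orthonormal basis $e_1,e_2,e_3$ of $\Hx$. Let $\mu>0$ and $\sigma^2>0$ be the mean and variance of $\varphi(S)$. Since $E[\sin T]=0$, in this basis
\[
 C=\begin{pmatrix}1&\mu&0\\ \mu&\mu^2+\sigma^2&0\\ 0&0&E[\sin^2T]\end{pmatrix},
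\]
which is invertible. Every $E[v(Y)|X=\cdot]$ is a linear combination of $e_1$ and $e_3$, so (S) holds. We have $g_x^1=\varphi'(s)e_2$ and $g_x^2=(\cos t)e_3$, both of norm at most $1+2|s|$. As $q<\alpha$, the vectors $h_X^a=C^{-\beta-1}g_X^a$ have a finite moment of order $q$. By \eq{eq:grad}, $M(x)=\mathrm{diag}(0,\frac18\cos^2t)$. In particular $E[M_{11}(X)]=0$, and it is enough to bound $\tilde M_{n,11}$ from below.

Let $v\in\Hy$ be the constant function $1$. Then $\|v\|^2=2$ and $\hC_{XY}v=\hC e_1$, so that
\[
 \hF v=e_1-\eps_n(\hC+\eps_nI)^{-1}e_1 .
\]
Hence $\la\hF v,e_2\ra=\eps_nb_n$, where $b_n\to-(C^{-1})_{21}=\mu/\sigma^2>0$ in probability. By the Cauchy--Schwarz inequality,
\[
 \hM_{n,11}(x)=\|\hF^*g_x^1\|^2\ge\tfrac12\la\hF v,g_x^1\ra^2=\tfrac12\eps_n^2b_n^2\varphi'(s)^2 .
\]
Writing $X_i=(S_i,T_i)$, we obtain
\begin{equation}\label{eq:lower}
 \tilde M_{n,11}\ge\frac{\eps_n^2b_n^2}{2n}\max_{i\le n}\varphi'(S_i)^2 .
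\end{equation}

For $j\ge1$, we have $\varphi'(s)^2=4s^2\cos^2(s^2)\ge j$ on the interval $[\sqrt{\pi j},\sqrt{\pi j+1}\,]$. These intervals are disjoint, and the $j$th has probability at least $cj^{-1-\alpha/2}$ for a constant $c>0$. Summing over $j\ge z$ gives $P(\varphi'(S)^2\ge z)\ge c'z^{-\alpha/2}$ for all $z\ge1$, with $c'>0$. Take $z_n=n^{1+\theta}\log n$. Since $(1+\theta)\alpha/2<1$,
\[
 P\Bigl(\max_{i\le n}\varphi'(S_i)^2<z_n\Bigr)\le\exp\bigl(-c'nz_n^{-\alpha/2}\bigr)\to0 .
\]
By \eq{eq:lower}, $\tilde M_{n,11}\ge\frac12b_n^2\,\eps_n^2n^\theta\log n$ with probability tending to one. \qed

\section{Proof of Theorem \ref{thm:first}}
\label{sec:first}

Define $F:\Hy\to\Hx$ by $Fv=E[v(Y)|X=\cdot]$. Conditioning on $X$ shows $CF=C_{XY}$. As $C$ is injective, the graph of $F$ is the closed subspace $\{(v,f)\mid Cf=C_{XY}v\}$, so $F$ is bounded by the closed graph theorem. From
\[
 \hF=(\hC+\eps_nI)^{-1}\bigl\{\hC F+(C-\hC)F+(\hC_{XY}-C_{XY})\bigr\}
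\]
we get $\|\hF\|\le\|F\|+(\|F\|+1)\delta_n/\eps_n=O_p(1)$. Since $u_x^a=F^*g_x^a$ and $\hu_x^a=\hF^*g_x^a$, \eq{eq:u} gives
\begin{align*}
 |\hM_{n,ab}(x)-M_{ab}(x)|
 &\le\|\hu_x^a-u_x^a\|\,\|\hu_x^b\|+\|u_x^a\|\,\|\hu_x^b-u_x^b\|\\
 &\le K\bigl(\|\hF\|+\|F\|\bigr)\Delta_nH(x).
\end{align*}
By \eq{eq:rate} and $E[H(X)]<\infty$, the average of this bound over the sample is $O_p(n^{-\rho})$. The proof ends as in Appendix~\ref{sec:proof}, with $\frac1n\sum_iM(X_i)-E[M(X)]=O_p(n^{-1/2})$. \qed

\end{document}
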